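\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PRC}{\operatorname{PRC}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bc}{\mathcal{B}}

\title{Probability of Root Cause without a Causal Order:\\
Bounds, and Exact Identified Sets under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of root cause (PRC) is identified in monotone, unconfounded systems whose causal order is known.
Diagnostic records, however, often show only which components have failed.
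We study what such records determine when the order is unknown and components may affect each other in both directions, keeping monotone and independent mechanisms.
For each component and any monotone outcome, we give closed-form bounds on the PRC given that the outcome occurred.
The bounds are sharp if the fault indicators are multivariate totally positive, or are obtained from such indicators by grouping.
Under the same condition, the joint identified set of the hazards of uncaused faults is exactly a submodular base polytope, the convex hull of the answers given by all causal orders.
Every point of it is realized by a single unconfounded system.
When the outcome is the occurrence of any fault, this determines the joint identified set of the PRCs of all candidate sets.
Finally, suppose that the data come from any strictly monotone acyclic network and that the outcome risk is strictly increasing.
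Without the order, the PRC of a component is then point identified if and only if that component is isolated in the network.

\medskip
\noindent\textbf{Keywords:} Causal order; Partial identification; Probability of root cause; Submodularity; Total positivity
\end{abstract}

\section{Introduction}

A patient presents with three diseases, or a machine is opened and three of its parts are found broken.
The record shows what is wrong, but it rarely shows what went wrong first.
A method that is given the causal order of the components therefore receives much of the answer to a root cause question as an input.
Moreover, there may be no such order: a worn bearing damages a shaft in one machine, and a bent shaft wears out a bearing in another.
A basic question is thus how much the records themselves reveal about root causes.
Three bodies of work bear on it.

The first is counterfactual attribution.
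\citet{lu2026} gave an individual-level definition of a root cause and identified its probability, the PRC, under monotonicity and independence assumptions.
Like the posterior causal effects of \citet{lu2023}, their formula requires a topological order.
Bounds on causes of effects are available without monotonicity \citep{tian2000,dawid2024}, and \citet{zhou2026} obtained sharp bounds for complete records in a known acyclic graph.
Other recent bounds use a partial diagram or a causal order in place of the full graph \citep{xie2026,rossetto2026}.
These results keep an acyclic structure on the recorded variables, and they do not concern the root condition.

The second is root cause analysis with little structural knowledge \citep{li2025,pham2026}.
There a root cause is a mechanism that has changed, and it is located by comparing anomalous data with normal data.
The PRC asks a different question.
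It refers to one population with fixed mechanisms, in which some faults arise by themselves and others are passed on.

The third is the study of several risk factors observed in a single cross-section.
Sequential attributable fractions depend on the order in which the factors are removed, and are often averaged over all orders \citep{eide1995}.
Even parametric models of disease progression can be underdetermined by such data \citep{gotovos2021}.
This literature shows that order matters.
It does not describe the set of all root cause attributions that fit the data, or say whether a compromise between orders corresponds to any real system.

In this paper we describe that set under a positive dependence condition, and give outer bounds without it.
Section~\ref{sec:notation} sets up the model.
Section~\ref{sec:RC} defines root causes in a way that needs no order of the components and agrees with \citet{lu2026} when there is one.
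Section~\ref{sec:id} contains the results: bounds on the PRC given the outcome, their sharpness under positive dependence, the polytope theorem under the same condition, and a non-identification theorem for strictly monotone networks.
Section~\ref{sec:examples} gives two numerical examples, and Section~\ref{sec:discussion} discusses what remains open.
All proofs are in the appendix.

\section{Notation and Preliminaries}\label{sec:notation}

Let $V=\{1,\dots,p\}$ index the components, and let $X_i=1$ if component $i$ has failed.
We identify $X$ with the set $\{i:X_i=1\}$.
Let $Y$ be a binary outcome.
The observed law is given by
\[
P(S)=\Pr(X=S),\qquad r(S)=\Pr(Y=1\mid X=S),\qquad S\subseteq V .
\]
Throughout, $P(S)>0$ for every $S$, $\Pr(Y=1)>0$, and $r$ is increasing.
The words increasing and decreasing are used in the weak sense.
For a vector $v$ we write $v(K)=\sum_{i\in K}v_i$.
A set function $h$ is submodular if $h(S\cup T)+h(S\cap T)\le h(S)+h(T)$ for all $S,T$.

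Behind the record lies a sequence of binary events $Z_1,\dots,Z_n$.
Event $t$ is an occasion on which component $a(t)\in V$ can fail, and
\begin{equation}\label{eq:model}
Z_t=f_t(Z_1,\dots,Z_{t-1}),\qquad X=\{a(t):Z_t=1\},\qquad Y=f_Y(X).
\end{equation}
The response functions $f_t$ and $f_Y$ list the potential outcomes of an individual, and so are random.
We call $q_t(z)=\Pr\{f_t(z)=1\}$ the risk of event $t$.

\begin{assumption}[Monotonicity]\label{ass:mono}
The functions $f_1,\dots,f_n,f_Y$ are increasing for every individual.
\end{assumption}

\begin{assumption}[Independent Mechanisms]\label{ass:ind}
The functions $f_1,\dots,f_n,f_Y$ are mutually independent.
\end{assumption}

An \emph{explanation} is a system \eqref{eq:model} that satisfies both assumptions and reproduces the observed law.
The number $n$, the labels $a(t)$ and the events $Z_t$ are all unobserved.
The \emph{identified set} of a quantity is the set of its values over all explanations.

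If each component has exactly one event, the explanation is \emph{ordered}.
This is the model of \citet{lu2026}, with their no-confounding and cross-world assumptions in independent-error form.
If the events of different components are interleaved, the components can affect each other in both directions.

Our sharpness results use a condition on $P$.
A nonnegative set function $\mu$ is multivariate totally positive of order two, or $\MTP$, if $\mu(S)\mu(T)\le\mu(S\cup T)\mu(S\cap T)$ for all $S,T$.

\begin{assumption}[Positive Dependence]\label{ass:pos}
There are a binary vector $(\xi_w)_{w\in W}$ with a strictly positive $\MTP$ law, and a partition $W_1,\dots,W_p$ of the finite set $W$, such that $(\max_{w\in W_i}\xi_w)_{i\in V}$ has law $P$.
\end{assumption}

The basic case is that $P$ itself is $\MTP$.
This is equivalent to each $\Pr(X_i=1\mid X_{-i})$ being increasing, and it passes to marginals \citep{karlin1980}.
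It therefore holds exactly when all $p!$ orders are compatible with the data.
Ferromagnetic Ising models and monotone causal chains are examples.

Grouping adds laws with colliders, such as two-layer noisy-OR networks with independent diseases and all parameters in $(0,1)$.
To see this, split the leak of each symptom into one independent piece per disease, and merge each piece with the transmission from that disease.
The result is a product of monotone stars, which is $\MTP$.

\section{Defining Root Cause without an Order: Concepts and Probability}\label{sec:RC}

\subsection{Faults without an individual cause}

To \emph{suppress} a set $D\subseteq V$ is to set $Z_t=0$ whenever $a(t)\in D$.
We write $Z^{[D]}$, $X^{[D]}$ and $Y^{[D]}$ for the resulting potential outcomes.
By monotonicity, they decrease as $D$ grows.

\begin{definition}[Uncaused Fault]
Component $i$ has an uncaused fault if it fails when all other components are suppressed.
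Let $R$ be the set of such components, and put
\[
\rho_i=\Pr(i\in R),\qquad \lambda_i=-\log(1-\rho_i).
\]
We call $\lambda=(\lambda_1,\dots,\lambda_p)$ the vector of \emph{root hazards}.
\end{definition}

The earliest event that occurs is preceded only by zeros.
Hence $i\in R$ if and only if $f_t(0)=1$ for some $t$ with $a(t)=i$, and
\begin{equation}\label{eq:R}
1-\rho_i=\prod_{t:a(t)=i}\{1-q_t(0)\}.
\end{equation}
It follows that the events $\{i\in R\}$ are independent, that $R\subseteq X$, and that $X^{[D]}=\emptyset$ exactly when $R\subseteq D$.

\subsection{Definition and probability of root cause}

For a nonempty $K\subseteq V$, let $A_K=X^{[V\setminus K]}$ be the set of components of $K$ that fail without help from outside $K$.

\begin{definition}[Root Cause]\label{def:RC}
For an individual with $Y=1$, the set $K$ is a root cause of $Y$ if
\begin{enumerate}[(a)]
\item $Y^{[K]}=0$, so that suppressing $K$ prevents the outcome; and
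\item $Y^{[K\setminus A_K]}=1$, so that the outcome does not need the faults in $K$ that were caused from outside.
\end{enumerate}
We write $\PRC(K)$ for the probability of this event given $Y=1$, and $\PRC(k)$ when $K=\{k\}$.
\end{definition}

Thus a single component $k$ is a root cause exactly when $k\in R$ and $Y^{[k]}=0$.
We call $Y=\one\{X\neq\emptyset\}$ the \emph{any-fault outcome}.
It describes a series system, or an incident that is opened whenever an alarm is raised.

\begin{property}\label{ppt:basic}\
\begin{enumerate}[(a)]
\item In an ordered explanation, $\PRC(K)$ equals $\PRC(X_K\Rightarrow Y\mid Y=1)$ of \citet{lu2026}.
\item In every explanation,
\begin{equation}\label{eq:num}
\Pr(Y=1)\PRC(K)=\EE\bigl\{r(X^{[K\setminus A_K]})-r(X^{[K]})\bigr\}.
\end{equation}
\item For the any-fault outcome,
\begin{equation}\label{eq:any}
\PRC(K)=\frac{P(\emptyset)}{1-P(\emptyset)}\bigl\{e^{\lambda(K)}-1\bigr\}.
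\end{equation}
\end{enumerate}
\end{property}

The proof is in Appendix~\ref{app:basic}.

\section{Partial Identification of Probability of Root Cause}\label{sec:id}

\subsection{Bounds and their sharpness}

Let $A$ have the law of $X$ given $X\subseteq K$.
Let $B$ be independent of $A$ and have the law of $X\setminus K$.
Define
\[
\ell(K)=\frac{\EE\{r(A\cup B)-r(B)\}}{\Pr(Y=1)},\qquad
u(K)=1-\frac{\Pr(Y=1\mid X\cap K=\emptyset)}{\Pr(Y=1)} .
\]
Both are functions of the observed law.
For a single component,
\[
\ell(k)=\Pr(X_k=1\mid X_{-k}=0)\,\frac{\EE\{r(X\cup\{k\})-r(X\setminus\{k\})\}}{\Pr(Y=1)} .
\]

\begin{theorem}\label{thm:bounds}
In every explanation, $\PRC(K)\le u(K)$.
If $|K|=1$, or if $r$ is submodular, then also $\PRC(K)\ge\ell(K)$.
\end{theorem}

The proof is in Appendix~\ref{app:bounds} and does not use Assumption~\ref{ass:pos}.
The upper bound is the crude attributable fraction.
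It rests on the idea that monotone effects determine the sign of confounding \citep{vanderweele2010}.
The lower bound for one component combines its risk when nothing else has failed with its risk difference adjusted for all other components.
Additive, noisy-OR and any-fault outcomes all have submodular $r$.

For sets, the restriction on $r$ cannot simply be dropped.
Take a strictly monotone chain $X_1\to X_2\to X_3$, an independent $X_4$, the outcome $Y=X_3X_4$, and $K=\{2,4\}$.
Then $\ell(K)=1$, whereas $\PRC(K)=\Pr(X_3=1\mid X_1=0)/\Pr(X_3=1)<1$.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{ass:pos} holds.
\begin{enumerate}[(a)]
\item If $|K|=1$, or if $r$ is submodular, the identified set of $\PRC(K)$ is the whole interval $[\ell(K),u(K)]$.
\item For $j\ne k$, the inequality $\PRC(j)>\PRC(k)$ holds in every explanation if and only if $\ell(j)>u(k)$.
\end{enumerate}
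\end{theorem}

The upper endpoint arises when $K$ acts first, and the lower endpoint when $K$ acts last.
Part (b) says exactly which comparisons between candidate root causes the data support.
The proof is in Appendix~\ref{app:sharp}.

\subsection{The polytope of explanations}

Our main result is joint in all components.
Define
\begin{gather*}
g(K)=-\log\Pr(X\cap K=\emptyset),\\
\Bc=\bigl\{\lambda\in\mathbb{R}^V:\ \lambda(K)\le g(K)\text{ for all }K\subseteq V,\ \ \lambda(V)=g(V)\bigr\}.
\end{gather*}
An analyst who assumes the causal order $\sigma$ obtains the root hazards
\[
\lambda^\sigma_i=-\log\Pr(X_i=0\mid X_j=0\text{ for all $j$ before $i$ in }\sigma).
\]

\begin{theorem}\label{thm:polytope}\
\begin{enumerate}[(a)]
\item In every explanation, $\lambda\in\Bc$.
\item Under Assumption~\ref{ass:pos}, $g$ is submodular, and the identified set of $\lambda$ is exactly
\[
\Bc=\operatorname{conv}\{\lambda^\sigma:\sigma\text{ an order of }V\}.
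\]
For the any-fault outcome, the joint identified set of all the probabilities $\PRC(K)$ is then the image of $\Bc$ under \eqref{eq:any}.
\item If $P$ is $\MTP$, each point of $\Bc$ is attained by an explanation with at most $2p-1$ events, in which each risk depends only on the set of components that have already failed.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:polytope}.
Under Assumption~\ref{ass:pos}, no amount of mutual influence takes the root hazards outside the convex hull of the answers from the $p!$ orders.
Conversely, every compromise between those answers is exactly true in some system.
The converse does not follow by mixing ordered systems.
The mixing variable would be a hidden common cause, and would in general violate Assumption~\ref{ass:ind}.

The construction combines two ideas from elsewhere.
It reveals the faults gradually by independent thinning, as in the field dynamics of \citet{chen2021} and the negative-fields localization of \citet{chen2022}.
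It then schedules the revelations by splitting components, as users are split to reach a prescribed rate vector of a multiple-access channel \citep{rimoldi1996,grant2001}.
The count $2p-1$ also appears in that work.

The same construction shows how little a detailed record says about which fault came first.
When $X\ne\emptyset$, let $I$ be the component of the earliest event that occurs.
Then $I\in R$.

\begin{corollary}\label{cor:first}
Suppose that Assumption~\ref{ass:pos} holds.
Let $e$ be an event determined by $(X,Y)$ that has positive probability and implies $X\neq\emptyset$.
The identified set of $\pi_i=\Pr(I=i\mid e)$, $i\in V$, is
\[
\bigl\{\pi:\ \pi(K)\le\Pr(X\cap K\ne\emptyset\mid e)\text{ for all }K\subseteq V,\ \ \pi(V)=1\bigr\}.
\]
In particular, given a complete record $X=S\neq\emptyset$, every distribution on $S$ is possible.
\end{corollary}

These are the inequalities of \citet{artstein1983}, which express only that $I\in X$.
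For each fixed $e$, monotonicity and independence therefore add no information about $I$.

Theorem~\ref{thm:polytope} also has a consequence in probability theory.

\begin{corollary}\label{cor:dom}
Under Assumption~\ref{ass:pos}, $P$ stochastically dominates the product law with success probabilities $c_1,\dots,c_p$ if and only if
$\Pr(X\cap K=\emptyset)\le\prod_{i\in K}(1-c_i)$ for all $K\subseteq V$.
\end{corollary}

\citet{liggett2006} proved criteria of this kind, with equal $c_i$, for exchangeable $\MTP$ laws and for translation-invariant laws with a weaker positive dependence property.
Corollary~\ref{cor:dom} requires no symmetry.

\subsection{Non-identification in strictly monotone networks}

Some laws single out one sparse acyclic graph, for example through its colliders.
One might hope that the PRC is then identified.
The next theorem, which does not use Assumption~\ref{ass:pos}, shows otherwise.

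\begin{theorem}\label{thm:never}
Suppose that $P$ factorizes over a directed acyclic graph on $V$, with conditional risks that lie in $(0,1)$ and are strictly increasing in each parent.
Suppose that $r$ is strictly increasing in each component, or that $Y$ is the any-fault outcome.
Then $\PRC(k)$ has the same value in all explanations if and only if $k$ has no parent and no child in this graph.
\end{theorem}

For each edge $i\to j$, the proof in Appendix~\ref{app:never} adds one early event of component $j$.
This moves some root hazard from $i$ to $j$ and leaves the observed law unchanged.
For such laws, a point value of $\PRC(k)$ at a non-isolated component rests on an assumption that the records cannot test, such as the absence of mutual influence.

\section{Numerical Examples}\label{sec:examples}

\subsection{Two components that may damage each other}

Let $P(\emptyset)=0.64$, $P(\{1\})=P(\{2\})=0.06$ and $P(\{1,2\})=0.24$, with the any-fault outcome.
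The order $1\to2$ gives $\PRC(1)=16/21$ and $\PRC(2)=1/6$.
The reverse order exchanges these values.
By Theorem~\ref{thm:sharp}, each has identified set $[1/6,16/21]$.

The midpoint of $\Bc$ has $\rho_1=\rho_2=0.2$.
Our construction realizes it with three events.
\begin{itemize}
\item Component 1 fails with probability $1/6$.
\item Component 2 then fails with probability $0.8$ if component 1 has failed, and $0.2$ otherwise.
\item If it is still working, component 1 then fails with probability $0.64$ if component 2 has failed, and $0.04$ otherwise.
\end{itemize}
This system reproduces $P$ and has $\PRC(1)=\PRC(2)=4/9$.

\subsection{A ranking that needs no order}

Let $p=3$, and give the sets $\emptyset,\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}$ probabilities proportional to $500,100,10,10,10,2,1,1$.
This is a ferromagnetic Ising chain, so it is $\MTP$.

\begin{table}[!ht]
\centering
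\caption{Identified sets of the PRC under the evidence $Y=1$.}\label{tab:ex}
\begin{tabular}{lccc}
\hline
Outcome & $\PRC(1)$ & $\PRC(2)$ & $\PRC(3)$\\ \hline
Any fault & $[0.746,\,0.809]$ & $[0.075,\,0.134]$ & $[0.075,\,0.084]$\\
$Y=X_1X_2$ & $[0.333,\,1]$ & $[0.201,\,1]$ & $[0,\,0.070]$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:ex} gives the identified sets for two outcomes.
For the any-fault outcome, component 1 is the most probable single root cause in every explanation, while components 2 and 3 cannot be ranked.
For $Y=X_1X_2$, component 3 is always the least probable, while components 1 and 2 cannot be ranked.

\section{Discussion}\label{sec:discussion}

We have separated what fault records say about root causes from what an assumed order adds.
Under monotone and independent mechanisms, the records bound the PRC of each component.
Under positive dependence these bounds are sharp, and the remaining ambiguity in the root hazards is a polytope spanned by the causal orders.

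Several questions remain.
Without Assumption~\ref{ass:pos}, we obtain outer bounds and do not determine the identified sets.
Our results on the PRC condition on $Y=1$ alone, and Corollary~\ref{cor:first} treats richer evidence only for the earliest fault.
We also do not have the sharp lower bound for sets when $r$ is not submodular.
Finally, our construction gives some components more than one occasion to fail.
We do not know whether $\Bc$ is already filled by feedback systems in which timing is irrelevant, so that $X$ is the least fixed point of $p$ independent monotone response functions.

\appendix

\section{Proof of Property~\ref{ppt:basic}}\label{app:basic}

When $V\setminus K$ is suppressed, no component of $K\setminus A_K$ fails.
Suppressing these components as well changes nothing, so $X^{[V\setminus A_K]}=A_K$.
Since $K\setminus A_K$ is contained in both $V\setminus A_K$ and $K$, monotonicity gives
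\begin{equation}\label{eq:contain}
X^{[K\setminus A_K]}\supseteq A_K\cup X^{[K]}.
\end{equation}

(a) \citet{lu2026} require that $Y_{x_K}$ is not constant in $x_K$, and that $Y_{(X_K)_v}$ is constant over the interventions $v$ on the other causes.
Suppose that $Y=1$.
By monotonicity, the first requirement is $Y_{X_K=0}=0$.
In the second, the observed value of $v$ gives $Y=1$, and $v=0$ gives the minimum.
So it says that the outcome occurs when $X_K$ is set to the indicator of $A_K$.
By \eqref{eq:contain}, this intervention has the same result as suppressing $K\setminus A_K$.

(b) We have $Y^{[K]}\le Y^{[K\setminus A_K]}\le Y$.
Hence the left side of \eqref{eq:num} equals $\EE(Y^{[K\setminus A_K]}-Y^{[K]})$.
The function $f_Y$ is independent of $f_1,\dots,f_n$ and has mean $r$, which gives the claim.

(c) Here $Y^{[D]}=0$ exactly when $R\subseteq D$.
Also $R\cap K\subseteq A_K$.
Thus $Y=1$ with $K$ a root cause if and only if $\emptyset\ne R\subseteq K$.
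This event has probability $e^{-\lambda(V\setminus K)}-e^{-\lambda(V)}$, and $e^{-\lambda(V)}=P(\emptyset)$. \qed

\section{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

By Assumption~\ref{ass:ind}, the law of $Z$, or of $Z$ under any one fixed intervention, depends only on the risks.
It can be generated by the \emph{threshold mechanisms} $f_t(z)=\one\{U_t\le q_t(z)\}$, with independent uniform variables $U_t$.
We use two consequences.
\begin{enumerate}[(i)]
\item If $\tilde q_t\le q_t$ for all $t$ and each $q_t$ is increasing, then the law with risks $\tilde q$ is stochastically smaller than the law with risks $q$.
This follows by using the same $U_t$ for both and inducting on $t$.
\item An increasing function and a decreasing function of $Z^{[D]}$ have nonpositive covariance.
Indeed, $Z^{[D]}$ is distributed as an increasing function of the independent variables $1-U_t$, and increasing functions of independent variables have nonnegative covariance \citep{harris1960}.
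\end{enumerate}

\begin{lemma}\label{lem:suppress}
For $D\subseteq V$ and increasing $\phi$, we have $\EE\phi(X^{[D]})\ge\EE\{\phi(X)\mid X\cap D=\emptyset\}$.
If all events of $D$ precede all other events, then $X^{[D]}$ has the law of $X$ given $X\cap D=\emptyset$.
\end{lemma}

\begin{proof}
By induction on $t$, $X\cap D=\emptyset$ if and only if $f_t(Z^{[D]}_{<t})=0$ for every $t$ with $a(t)\in D$, and in that case $Z=Z^{[D]}$.
The vector $Z^{[D]}$ is independent of these $f_t$.
Therefore
\[
\EE\bigl[\phi(X)\one\{X\cap D=\emptyset\}\bigr]=\EE\{\phi(X^{[D]})\,b(Z^{[D]})\},\qquad
b(z)=\prod_{t:a(t)\in D}\{1-q_t(z_{<t})\}.
\]
Taking $\phi=1$ gives $\EE b(Z^{[D]})=\Pr(X\cap D=\emptyset)$.
Since $b$ is decreasing, (ii) gives the inequality.
If the events of $D$ come first, $b(Z^{[D]})$ is constant, and the display gives the equality in law.
\end{proof}

\emph{Upper bound.}
By \eqref{eq:num}, $\Pr(Y=1)\PRC(K)\le\EE r(X)-\EE r(X^{[K]})$.
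Apply Lemma~\ref{lem:suppress} with $D=K$ and $\phi=r$.

\emph{Lower bound for $K=\{k\}$.}
The event $\{k\in R\}$ is independent of $X^{[k]}$ and implies $k\in X$.
So \eqref{eq:num} becomes
\begin{equation}\label{eq:single}
\Pr(Y=1)\PRC(k)=\EE\bigl[\one\{k\in R\}\,r(X\cup\{k\})\bigr]-\rho_k\,\EE r(X^{[k]}).
\end{equation}
Conditioning on $k\notin R$ imposes $f_t(0)=0$ separately on each event of $k$.
The mechanisms remain independent, and the risks of these events become
\[
\frac{q_t(z)-q_t(0)}{1-q_t(0)}\le q_t(z).
\]
By (i), $\EE\{r(X\cup\{k\})\mid k\notin R\}\le\EE r(X\cup\{k\})$.
Hence the first term of \eqref{eq:single} is at least $\rho_k\EE r(X\cup\{k\})$.
Since $X^{[k]}\subseteq X\setminus\{k\}$, we obtain
\[
\Pr(Y=1)\PRC(k)\ge\rho_k\,\EE\{r(X\cup\{k\})-r(X\setminus\{k\})\}.
\]
The expectation is nonnegative, and Lemma~\ref{lem:suppress} with $D=V\setminus\{k\}$ gives $\rho_k\ge\Pr(X_k=1\mid X_{-k}=0)$.

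\emph{Lower bound for submodular $r$.}
For $S\subseteq K$ and $T\subseteq V\setminus K$, put $d(S,T)=r(S\cup T)-r(T)$.
This is increasing in $S$ and decreasing in $T$.
By \eqref{eq:num} and \eqref{eq:contain},
\[
\Pr(Y=1)\PRC(K)\ge\EE\, d(A_K,X^{[K]}).
\]
The two arguments depend on disjoint sets of mechanisms, so they are independent.
The set $A_K$ stochastically dominates $A$ by Lemma~\ref{lem:suppress}.
The set $X^{[K]}$ is contained in $X\setminus K$, so it is stochastically dominated by $B$.
Replacing one argument at a time gives $\EE\, d(A_K,X^{[K]})\ge\EE\, d(A,B)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use the four functions theorem \citep{ahlswede1978}.
It states that if nonnegative set functions satisfy $\mu_1(S)\mu_2(T)\le\mu_3(S\cup T)\mu_4(S\cap T)$ for all $S,T$, then
$(\sum\mu_1)(\sum\mu_2)\le(\sum\mu_3)(\sum\mu_4)$.

A \emph{staircase} is a sequence $\theta^{(0)},\dots,\theta^{(m)}$ in $[0,1]^V$ in which step $s$ weakly lowers one coordinate $i_s$ and fixes the others.
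It is \emph{complete} if it runs from $(1,\dots,1)$ to $(0,\dots,0)$.

Under Assumption~\ref{ass:pos}, realize $X$ as the grouping of $\xi$, and let $Y=1$ with probability $r(X)$ given $\xi$.
Put $N_i=\sum_{w\in W_i}\xi_w$.
For an event $e$ of positive probability determined by $(X,Y)$, define
\[
G_e(\theta)=\EE\Bigl(\prod_{i\in V}\theta_i^{N_i}\Bigm| e\Bigr),\qquad\text{with }0^0=1 .
\]
We write $G$ when $e$ is the sure event.

\begin{lemma}\label{lem:construct}
Under Assumption~\ref{ass:pos}, each complete staircase yields an explanation with the following properties.
\begin{enumerate}[(a)]
\item Its events form $m$ consecutive blocks, and all events in block $s$ belong to component $i_s$.
\item $\Pr(\text{no event of the first $s$ blocks occurs}\mid e)=G_e(\theta^{(s)})$.
\item For fixed $i_1,\dots,i_m$, the joint law of its response functions is continuous in the staircase.
\item If every $W_i$ is a singleton, each block is one event, and its risk depends only on the set of components that have already failed.
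\end{enumerate}
\end{lemma}

\begin{proof}
Give each $w\in W_i$ a copy of the coordinate $\theta_i$.
Carry out step $s$ by lowering the copies in $W_{i_s}$ one at a time.
This gives a sequence $\tau^{(0)},\dots,\tau^{(n)}$ in $[0,1]^W$ whose step $t$ lowers a coordinate $w_t$.
Let $a(t)$ be the component whose group contains $w_t$.
Take independent uniform variables $(H_w)_{w\in W}$ on $(0,1)$, independent of $(\xi,Y)$, and set
\[
Z_t=\xi_{w_t}\one\{H_{w_t}>\tau^{(t)}_{w_t}\}.
\]
Since $\tau^{(n)}=0$, we have $\{a(t):Z_t=1\}=X$.
Given $(\xi,Y)$, the probability that $Z_1=\dots=Z_t=0$ is $\prod_w(\tau^{(t)}_w)^{\xi_w}$.
Thus the law of $(Z,Y)$ satisfies (a) and (b).
It remains to generate this law by monotone independent mechanisms.

Fix $t$, and write $w=w_t$ and $\tau=\tau^{(t-1)}$.
Let $\mu$ be the law of $\xi$, viewed as a random subset of $W$.
For $z\in\{0,1\}^{t-1}$, put $S=\{w_s:s<t,\ z_s=1\}$.
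If the history $z$ has positive probability, then
\[
\Pr(\xi=T\mid Z_{<t}=z)\ \propto\ \mu(T)\,\one\{T\supseteq S\}\prod_{v\in T\setminus S}\tau_v .
\]
For $w\notin S$, define
\[
o(S)=\frac{\sum_{T}\mu(S\cup T\cup\{w\})\prod_{v\in T}\tau_v}{\sum_{T}\mu(S\cup T)\prod_{v\in T}\tau_v},
\]
where both sums run over $T\subseteq W\setminus(S\cup\{w\})$.
The denominator is at least $\mu(S)>0$.
For every $z$, define
\[
q_t(z)=
\begin{cases}
1,& w\in S,\\[4pt]
\dfrac{(\tau_w-\tau^{(t)}_w)\,o(S)}{1+\tau_w\,o(S)},& w\notin S.
\end{cases}
\]
This equals $\Pr(Z_t=1\mid Z_{<t}=z)$ for each history of positive probability.
Indeed, if $w\in S$, then $\xi_w=1$ and $H_w>\tau_w$.
If $w\notin S$, the conditional odds of $\xi_w=1$ are $\tau_wo(S)$, and given $\xi_w=1$ the variable $H_w$ is uniform on $(0,\tau_w)$.

The second expression for $q_t$ increases with $o(S)$ and is at most $1$.
So $q_t$ is increasing if $o(S)\le o(S\cup\{v\})$ for all $v\notin S\cup\{w\}$.
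For $C\subseteq\{w,v\}$, put
\[
M_C=\sum_{T\subseteq W\setminus(S\cup\{w,v\})}\mu(S\cup T\cup C)\prod_{x\in T}\tau_x>0 .
\]
Since $\mu$ is $\MTP$, the four functions theorem gives $M_{\{w\}}M_{\{v\}}\le M_{\{w,v\}}M_\emptyset$.
Therefore
\[
o(S)=\frac{M_{\{w\}}+\tau_vM_{\{w,v\}}}{M_\emptyset+\tau_vM_{\{v\}}}\le\frac{M_{\{w,v\}}}{M_{\{v\}}}=o(S\cup\{v\}).
\]

Now take independent threshold mechanisms with risks $q_1,\dots,q_n$ and $r$.
They satisfy Assumptions~\ref{ass:mono} and~\ref{ass:ind}, and they reproduce the law of $(Z,Y)$.
The risks are continuous in the staircase.
Two threshold mechanisms with the same uniform variable and risks $q,q'$ differ with probability at most $\sum_z|q(z)-q'(z)|$, which proves (c).
Part (d) follows from the formula for $q_t$.
\end{proof}

We now compute $\PRC(K)$ in two kinds of explanation.

Suppose that all events of $K$ come first.
Then $A_K=X\cap K$, so suppressing $K\setminus A_K$ changes nothing.
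By Lemma~\ref{lem:suppress}, $X^{[K]}$ has the law of $X$ given $X\cap K=\emptyset$.
Hence \eqref{eq:num} gives $\PRC(K)=u(K)$.

Suppose that all events of $K$ come last.
Then $X^{[K]}=X\setminus K$, and \eqref{eq:contain} gives $X^{[K\setminus A_K]}=A_K\cup(X\setminus K)$.
The set $A_K$ is independent of $X^{[K]}$.
By Lemma~\ref{lem:suppress} with $D=V\setminus K$, it has the law of $X$ given $X\subseteq K$.
Hence $\PRC(K)=\ell(K)$.

(a) For $c\in[0,1]$, lower the coordinates in $K$ from $1$ to $c$, then the other coordinates from $1$ to $0$, and then those in $K$ from $c$ to $0$.
By Lemma~\ref{lem:construct}(c), $\PRC(K)$ is continuous in $c$.
At $c=1$, the initial events of $K$ have risk $0$.
At $c=0$, its final events only repeat earlier ones, and so do not change any set $S$.
Deleting these events changes no $X^{[D]}$, and leaves $K$ last or first, respectively.
Thus $\PRC(K)$ takes every value from $\ell(K)$ to $u(K)$.
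Theorem~\ref{thm:bounds} excludes all other values.

(b) If $\ell(j)>u(k)$, the inequality holds in every explanation by Theorem~\ref{thm:bounds}.
Conversely, lower each coordinate from $1$ to $0$ in one step, with $k$ first and $j$ last.
The resulting explanation has both $\PRC(k)=u(k)$ and $\PRC(j)=\ell(j)$. \qed

\section{Proofs of Theorem~\ref{thm:polytope} and Its Corollaries}\label{app:polytope}

Write $\theta_{\setminus K}$ for $\theta$ with the coordinates in $K$ set to zero.

\begin{lemma}\label{lem:stair}
Let $\Psi$ be continuous on $[0,1]^V$, let $\theta\in[0,1]^V$, and let $\emptyset\ne T\subseteq V$.
Suppose that $v\in\mathbb{R}^T$ satisfies
\[
v(K)\le\Psi(\theta)-\Psi(\theta_{\setminus K})\quad\text{for all }K\subseteq T,\quad\text{with equality for }K=T.
\]
Then there is a staircase from $\theta$ to $\theta_{\setminus T}$, with at most $2|T|-1$ steps, along which the decrements of $\Psi$ in direction $i$ sum to $v_i$ for each $i\in T$.
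\end{lemma}

\begin{proof}
We induct on $|T|$.
If $|T|=1$, one step suffices.
Otherwise fix $i\in T$.
For $c\in[0,\theta_i]$, let $\theta^c$ be $\theta$ with coordinate $i$ replaced by $c$.
Let $v^c$ be $v$ with $\Psi(\theta)-\Psi(\theta^c)$ subtracted from coordinate $i$.
Define the slacks
\[
d_K(c)=\Psi(\theta^c)-\Psi(\theta^c_{\setminus K})-v^c(K),\qquad K\subseteq T .
\]
If $i\in K$, then $d_K$ does not depend on $c$.
So these slacks remain nonnegative, and $d_T$ remains zero.

Let $h(c)$ be the minimum of $d_K(c)$ over nonempty $K\subseteq T\setminus\{i\}$.
It is continuous, and $h(\theta_i)\ge0$.
By the equality for $T$ and the inequality for $\{i\}$,
\[
h(0)\le d_{T\setminus\{i\}}(0)=v_i-\{\Psi(\theta)-\Psi(\theta_{\setminus\{i\}})\}\le0 .
\]
Choose $c$ with $h(c)=0$, and take the first step to $\theta^c$.
There all slacks are nonnegative, and $d_K(c)=0$ for some nonempty $K\subsetneq T$.

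The induction hypothesis, applied to $K$ and the restriction of $v^c$, gives a staircase from $\theta^c$ to $\theta^c_{\setminus K}$.
For $J\subseteq T\setminus K$,
\[
v^c(J)=v^c(J\cup K)-v^c(K)\le\Psi(\theta^c_{\setminus K})-\Psi(\theta^c_{\setminus(J\cup K)}),
\]
with equality for $J=T\setminus K$.
A second application, to $T\setminus K$, continues the staircase to $\theta_{\setminus T}$.
The decrements add up to $v$.
The number of steps is at most $1+(2|K|-1)+(2|T\setminus K|-1)=2|T|-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
(a) Since $R\subseteq X$,
\[
\Pr(X\cap K=\emptyset)\le\Pr(R\cap K=\emptyset)=e^{-\lambda(K)}.
\]
Equality holds for $K=V$, because $X=\emptyset$ exactly when $R=\emptyset$.

(b) Let $v\in\Bc$ and $\Psi=\log G$.
This function is continuous, because $G\ge P(\emptyset)>0$.
At $\theta=(1,\dots,1)$ we have $\Psi(\theta)-\Psi(\theta_{\setminus K})=g(K)$.
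Lemma~\ref{lem:stair} therefore gives a complete staircase with decrements $v$, and Lemma~\ref{lem:construct} turns it into an explanation.
By Lemma~\ref{lem:construct}(b),
\[
\prod_{t\in\text{block }s}\{1-q_t(0)\}=\frac{G(\theta^{(s)})}{G(\theta^{(s-1)})}.
\]
Then \eqref{eq:R} gives
\[
\lambda_i=\sum_{s:i_s=i}\{\Psi(\theta^{(s-1)})-\Psi(\theta^{(s)})\}=v_i .
\]
Together with (a), this shows that the identified set is $\Bc$.
The statement about the any-fault outcome follows from \eqref{eq:any}.

If $S\subseteq W$ avoids the groups in $J$ and $T\subseteq W$ avoids those in $K$, then $S\cup T$ avoids those in $J\cap K$, and $S\cap T$ avoids those in $J\cup K$.
Applying the four functions theorem to the four corresponding restrictions of $\mu$ shows that $g$ is submodular.
It is also increasing, and $g(\emptyset)=0$.
For such a function, $\Bc$ is the convex hull of the vectors with coordinates $g(K_i^\sigma\cup\{i\})-g(K_i^\sigma)$, where $K_i^\sigma$ is the set of predecessors of $i$ in an order $\sigma$ \citep{edmonds1970}.
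These are the vectors $\lambda^\sigma$.

(c) Take $\xi=X$.
The staircase has at most $2p-1$ steps, and Lemma~\ref{lem:construct}(d) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
The constraints are necessary because $I\in X$.
For sufficiency, take $\Psi=G_e$.
At $\theta=(1,\dots,1)$ we have $\Psi(\theta)-\Psi(\theta_{\setminus K})=\Pr(X\cap K\ne\emptyset\mid e)$.
So Lemma~\ref{lem:stair} gives a complete staircase with decrements $\pi$.
In the explanation of Lemma~\ref{lem:construct}, the earliest event lies in block $s$ with conditional probability $G_e(\theta^{(s-1)})-G_e(\theta^{(s)})$.
Summing over the steps with $i_s=i$ gives $\Pr(I=i\mid e)=\pi_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
The condition is necessary because $\{X\cap K=\emptyset\}$ is a decreasing event.
If it holds, the vector $v_i=-\log(1-c_i)$ is nonnegative and satisfies $v(K)\le g(K)$ for all $K$.
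Since $g$ is increasing and submodular, there is $\lambda\in\Bc$ with $\lambda\ge v$ \citep{edmonds1970}.
Theorem~\ref{thm:polytope}(b) gives an explanation with these root hazards.
In it $R\subseteq X$, and $R$ has independent coordinates with $\rho_i\ge c_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:never}}\label{app:never}

If $k$ has no parent and no child, then $X_k$ is independent of $X_{-k}$.
Both $\ell(k)$ and $u(k)$ then equal
\[
\Pr(X_k=1)\,\EE\{r(X\cup\{k\})-r(X\setminus\{k\})\}/\Pr(Y=1),
\]
and Theorem~\ref{thm:bounds} gives identification.

For the converse, number the components in a topological order and fix an edge $i\to j$.
Let $q_1,\dots,q_p$ be the conditional risks.
With threshold mechanisms they define an ordered explanation, in which $\rho_k=q_k(0)$.
We construct a second explanation in which both $\PRC(i)$ and $\PRC(j)$ are different.

\emph{Construction.}
Add an initial event $Z_0$ of component $j$, with probability $\varepsilon\in(0,\rho_i)$.
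If $Z_0=1$, give $Z_i$ and $Z_j$ risk $1$.
If $Z_0=0$, give them the risks defined by
\[
1-q_i'(z)=\frac{1-q_i(z)}{1-\varepsilon},\qquad
1-q_j'(z)=\frac{1-q_j(z)}{1-\eta(z)},\qquad
\eta(z)=\frac{\varepsilon z_i}{q_i(z_1,\dots,z_{i-1})} .
\]
Keep all other risks, and use independent threshold mechanisms.

The risk $q_i'$ is increasing and lies in $[0,1]$.
For fixed $z_i$, both $1-q_j$ and $\eta$ are decreasing in the other coordinates, so $q_j'$ is increasing in them.
Since $q_j$ is strictly increasing in $z_i$, so is $q_j'$ when $\varepsilon$ is small, and $q_j'$ then lies in $[0,1]$.

We check that the observed law is unchanged.
The variables $Z_1,\dots,Z_{i-1}$ are independent of $Z_0$, so $Z_i$ has conditional risk $\varepsilon+(1-\varepsilon)q_i'=q_i$.
By Bayes' rule, $\eta(z)$ is the probability of $Z_0=1$ given $(Z_1,\dots,Z_{j-1})=z$.
So $Z_j$ has conditional risk $\eta+(1-\eta)q_j'=q_j$.
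Finally, $Z_0\le Z_j$, so $X=(Z_1,\dots,Z_p)$ has law $P$.
The new system is therefore an explanation, and in it
\[
1-\rho_i'=\frac{1-\rho_i}{1-\varepsilon},\qquad 1-\rho_j'=(1-\varepsilon)(1-\rho_j).
\]
For the any-fault outcome, \eqref{eq:any} completes the proof.
Now let $r$ be strictly increasing.

\emph{Component $i$.}
In either system, \eqref{eq:single} is the probability of $i\in R$ times the difference between the means of $r(X)$ when $Z_i$ is set to $1$ and to $0$.
In the original system this difference is positive.
In the new system, once $Z_i$ is set, $Z_0$ is independent of $Z_1,\dots,Z_{j-1}$.
So $Z_j$ has conditional risk $\varepsilon+(1-\varepsilon)q_j'$.
This is at most $q_j$ when $z_i=1$, because then $\eta\ge\varepsilon$.
It is at least $q_j$ when $z_i=0$.
By (i) of Appendix~\ref{app:bounds}, the difference of means does not increase.
Since $\rho_i'<\rho_i$, $\PRC(i)$ strictly decreases.

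\emph{Component $j$.}
Let $y_{bc}$ be the mean of $r(Z_1,\dots,Z_p)$ in the new system when $Z_0$ is set to $b$ and $Z_j$ to $c$.
Then $y_{11}>y_{10}\ge y_{00}$.
The vector $(Z_1,\dots,Z_{j-1})$ has the same law in both systems, and the risks after $j$ agree.
Hence \eqref{eq:single} takes the values
\begin{align*}
\text{original system:}\quad&\rho_j\{\varepsilon(y_{11}-y_{10})+(1-\varepsilon)(y_{01}-y_{00})\},\\
\text{new system:}\quad&\varepsilon(y_{11}-y_{00})+(1-\varepsilon)\rho_j(y_{01}-y_{00}).
\end{align*}
The second exceeds the first by $\varepsilon\{(1-\rho_j)(y_{11}-y_{10})+y_{10}-y_{00}\}>0$.
So $\PRC(j)$ strictly increases. \qed

\end{document}
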